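# Tight bounds on steady-state design, and an approximation algorithm for joint design and pump scheduling, in a class of branched water networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how pump scheduling can be accounted for when a branched water network is sized. One station of identical pumps, whose flows are limited only by their head curve, supplies top-fed towers through flow control valves. Demands are known over $T$ periods. From the demands and tower volumes alone, we derive steady-state loading cases that determine the required friction head within a factor $O(\log T)$, for loss laws between linear and quadratic. We prove that no list of loading cases chosen independently of the pipe sizes achieves a better order. We also show that one schedule keeps the peak flow of every pipe within a factor $O(\log\log T)$ of the least peak possible for that pipe, and that this order is tight. Finally, we consider quadratic losses, pipe prices proportional to the power $-\beta$ of the resistance, and a positive tariff with $\Lambda$ price bands. In this setting, a polynomial-time algorithm sizes the pipes, the towers and the station, and schedules the pumps, within a factor $O(\Lambda\log^\beta T)$ of the least total cost. The results are worst-case bounds with large constants.

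**Keywords:** pump scheduling, network design, branched water networks, loading cases, convex relaxation, approximation algorithm

## 1. Introduction

A water network is usually sized against a few steady-state loading cases, and then operated as a dynamic system. The two views differ because of storage. The flow that a pipe must carry depends on when the towers are filled, and the best time to fill them depends on the pipes.

Bonvin et al. [1] showed that the hydraulics of the operating problem have a convex description when the network is a tree, with one pumping station at the root and a flow control valve at each tower. Their case study suggested that the installed equipment was poorly matched to optimal operation. They left open how to bring these dynamic elements into the design problem.

Convexity does not carry over to the joint problem. Head losses are products of unknown resistances and unknown flows, and pipes have economies of scale. Two questions arise. Can the schedule be replaced by steady-state loading cases, and at what price? Can the joint problem be solved with a guarantee?

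We answer both for this class of networks, with known demands, identical pumps without flow bounds, and towers with a fixed inlet head. Throughout, $m=1+\lfloor\log_2T\rfloor$.

1. **Loading cases.** Each time interval defines a steady flow that the network must be able to carry. For loss laws between linear and quadratic, these necessary tests become sufficient with a factor $4\pi^2m$ on the head losses (Theorem 1). The schedule that proves this does not depend on diameters, elevations or pump curves.
2. **Optimality.** In the worst case, every safe list of loading cases that is chosen independently of pipe sizes and prices loses a factor $m/6$ in head and $(m/6)^\beta$ in cost (Theorem 2). The price of steady-state design is therefore $\Theta(\log T)$ in head.
3. **Peak flows.** All pipes can be kept at once within a factor $18(1+\ln m)$ of their individual least peaks. A factor $1+\frac14\log_2m$ can be necessary (Theorem 3).
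4. **Joint design and scheduling.** For quadratic losses, power-law pipe prices and a positive tariff with $\Lambda$ bands, rounding a second-order cone program gives a feasible design and schedule within a factor $O(\Lambda m^\beta)$ of the optimum (Theorem 4).

If the price of a pipe grows as its diameter to a power between 1 and 2, then $\beta$ lies between $0.2$ and $0.4$. A day/night tariff has $\Lambda\le2$.

Section 2 reviews related work and Section 3 states the model. Section 4 constructs the loading cases and the schedule. Section 5 establishes the limits of steady-state design, Section 6 treats the joint problem, and Section 7 concludes.

## 2. Literature review

*Scheduling.* Mathematical programming for water networks is surveyed in [2]. After [1], conic relaxations [3] and branch-and-bound methods with polyhedral relaxations [4, 5] were developed for more general networks. These works take the equipment as given.

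*Design.* With known flows, sizing the pipes of a tree is a linear program [6]. Several loading cases can be imposed together [7], including uncertain ones [8]. Robinius et al. [9] reduce the robust sizing of tree-shaped potential networks to finitely many scenarios. Their scenarios are imposed on the network, whereas our flows are chosen by an operator who uses storage.

Design and operation have been combined through evolutionary search [10], through mixed-integer models for pumping stations [11], and in expansion planning [12]. We know of no earlier polynomial-time guarantee for the joint problem. Nor do we know of a bound on the error made by replacing the schedule with loading cases.

*Sources of the techniques.* For one pipe, our interval tests are those of Rippl's mass curve [13] and of preemptive scheduling with deadlines [14, 15]. Their failure on a tree is related to the difference between the box condition and the Carleson condition for dyadic rectangles [16, 18]. The lower bound in Theorem 3 is Carleson's counterexample [16], in the form presented by Tao [17], translated into a water network. The link between Carleson conditions and maximum flows appears in [19, 20].

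Our main new tool is Proposition 2, which combines a minimum cut with Doob's maximal inequality. Section 6 also uses filtering [21] and a rounding of active periods similar to that of [22].

## 3. MINLP for design and scheduling

### 3.1. Notation and variables

The network is a rooted tree. Its first link, numbered $0$, is the station, and its other links are the pipes. Towers are attached to nodes through flow control valves. For a vector $d\in\mathbb R_+^J$ of tower inflows, the flow in link $e$ is
$$d(e)=\sum_{j\in J_e}d_j .$$
The periods $1,\dots,T$ have unit length. An *interval* is a set of consecutive periods.

| Symbol | Meaning |
|---|---|
| $J$, $J_e$ | towers; towers downstream of link $e$ |
| $L_j$ | pipes leading to tower $j$ |
| $V_j$, $V_j^0\in[0,V_j]$ | useful and initial volume of tower $j$ |
| $D_{jt}\ge0$, $D_j(I)$ | demand in period $t$; total demand over $I$ |
| $N$, $x_t\in\{0,\dots,N\}$ | pumps installed; pumps running in period $t$ |
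| $d_t=(d_{jt})_{j\in J}\ge0$ | tower inflows in period $t$ |

Table 1: Summary of notation

### 3.2. Potential-flow coupling

A pump delivering a flow $q$ provides the head $A-Bq^2$ and consumes the power $P^0+Pq$, with $B>0$ and $P^0,P\ge0$. Tower $j$ has a fixed inlet head. We write $b_j>0$ for the difference between $A$ and this head.

Pipe $e$ loses the head $\Phi_e(q)$. We assume that $\Phi_e$ is convex and nondecreasing, that $\Phi_e(0)=0$, and that $s\mapsto\Phi_e(\sqrt s)$ is concave. This is what we mean by a law between linear and quadratic. It covers the quadratic and Hazen–Williams laws, and the fit of [1] with nonnegative coefficients.

### 3.3. Mathematical model

A *schedule* is a sequence $(d_t)$ such that
$$0\le V_j^0+\sum_{\tau\le t}(d_{j\tau}-D_{j\tau})\le V_j\qquad\forall j,t. \tag{1}$$
The hydraulic constraints are $d_t=0$ if $x_t=0$, and otherwise
$$B\,\big(d_t(0)/x_t\big)^2+\sum_{e\in L_j}\Phi_e(d_t(e))\le b_j\qquad\forall j. \tag{2}$$
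As in [1, Proposition 1], the inequality is exact: the running pumps share the flow equally, and each valve dissipates the remaining head. The operating cost at prices $C_t$ is
$$\sum_tC_t\big(P^0x_t+P\,d_t(0)\big). \tag{3}$$
This is the model of [1] with identical pumps, fixed inlet heads and no bounds on individual pump flows.

Sections 4 and 5 concern feasibility, for which we may take $x_t=N$. Put $\Phi_0(q)=B(q/N)^2$ and
$$\eta(d)=\max_j\frac1{b_j}\sum_{e\in L_j\cup\{0\}}\Phi_e(d(e)),\qquad \eta^*=\min_{\text{schedules}}\ \max_t\ \eta(d_t).$$
The network is *operable* if and only if $\eta^*\le1$.

## 4. Towards a steady-state model

### 4.1. Lots and window loadings

For an interval $I=[s,t]$, define the *window loading* $w^I\in\mathbb R_+^J$ by
$$w^I_j=\frac{(D_j(I)-V_j)_+}{|I|}\quad\text{if }s>1,\qquad w^I_j=\frac{(D_j(I)-V^0_j)_+}{|I|}\quad\text{if }s=1 .$$
It is the steady flow that supplies the part of the demand that storage cannot cover.

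Constraints (1) require the cumulative inflow of tower $j$ to lie between
$$Y_j^-(t)=(D_j([1,t])-V_j^0)_+\quad\text{and}\quad Y_j^+(t)=D_j([1,t])-V_j^0+V_j .$$
To each value $v\in(0,Y_j^-(T)]$ we assign a *window*. It runs from the first $t$ with $Y_j^+(t)\ge v$ to the first $t$ with $Y_j^-(t)\ge v$. Values with the same window form a *lot*, whose volume is their measure. A tower has at most $2T$ lots. A *delivery* distributes the volume of each lot over its window.

**Proposition 1.** Every delivery is a schedule, and every schedule is componentwise at least some delivery. The lots of tower $j$ with windows inside $I$ have total volume $|I|\,w_j^I$.

*Proof:* By the end of period $t$, a delivery has supplied all values up to $Y_j^-(t)$ and none above $Y_j^+(t)$. It thus satisfies (1). Conversely, the cumulative inflow of a schedule reaches each value $v$ during its window. Discarding the inflow beyond $Y_j^-(T)$ leaves a delivery.

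The window of $v$ lies in $[s,t]$ if and only if $v\le Y_j^-(t)$ and, when $s>1$, $v>Y_j^+(s-1)$. The measure of these values is $|I|\,w_j^I$. ■

Any single lot can be realized by a tower. Take $V_j=V_j^0=v$, with one demand $v$ in period $s$ and another in period $t\ge s$. This tower has exactly one lot, of volume $v$ and window $[s,t]$.

### 4.2. Adding lots to an existing flow

We will schedule short windows first. Longer lots must then be fitted around an irregular flow, whose peaks occur at different times in different links. The next proposition shows that this can be done in all links at once. For $\alpha>1$, let
$$c_\alpha=\frac{\pi(1-1/\alpha)}{\sin(\pi/\alpha)} .$$
Then $c_2=\pi/2$. For $\alpha\ge2$, the inequality $\sin(\pi/\alpha)\ge2/\alpha$ gives $c_\alpha\le\frac\pi2(\alpha-1)$.

**Proposition 2.** Let $I$ be a nonempty finite set of periods. Let $f_t\in\mathbb R_+^J$, $t\in I$, have mean $\bar f$, let $g\in\mathbb R_+^J$, and put $\rho=g+\bar f$. There are vectors $a_t\in\mathbb R_+^J$, $t\in I$, with mean $g$, such that
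$$\big(f_t(e)+a_t(e)\big)^\alpha\le f_t(e)^\alpha+\big(c_\alpha\,\rho(e)\big)^\alpha\qquad\forall e,\ \forall t\in I. \tag{4}$$
They are obtained from one maximum flow.

*Proof:* Delete the towers with $\rho_j=0$ and the links that serve no remaining tower. Put
$$u_{et}=\big(f_t(e)^\alpha+(c_\alpha\rho(e))^\alpha\big)^{1/\alpha}-f_t(e).$$
Take one copy of the tree for each $t\in I$, directed from the towers through the station to a common sink. In copy $t$, link $e$ has capacity $u_{et}$. A source has an arc of capacity $|I|g_j$ to a node $j$, which is joined by unbounded arcs to tower $j$ in every copy. A flow that saturates the source arcs gives the required vectors.

Consider a cut of finite capacity. Let $X$ be the set of towers whose source arc is not cut, and let $G=\sum_{j\in X}g_j$. Let $E_t$ be the set of most upstream links that are cut in copy $t$. The sets $J_e$, $e\in E_t$, are disjoint and cover $X$. By the max-flow min-cut theorem, it suffices to prove
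$$\frac1{|I|}\sum_{t\in I}\sum_{e\in E_t}u_{et}\ge G. \tag{5}$$

Define
$$G_e=\sum_{j\in X\cap J_e}g_j,\qquad\theta_e=\frac{G_e}{\rho(e)}\in[0,1],\qquad M_j=\max_{e:\,j\in J_e}\theta_e .$$
Let $p=\alpha/(\alpha-1)$ and $\psi(\theta)=1-(1-\theta^p)^{1/p}$. The function $\psi$ increases from $0$ to $1$ on $[0,1]$. The vector $(1-\psi(\theta_e),\theta_e)$ has $\ell_p$ norm one, so Hölder's inequality gives
$$u_{et}\ge c_\alpha G_e-\psi(\theta_e)f_t(e).$$
Sum over $E_t$ and average over $t$. The left side of (5) is then at least
$$c_\alpha G-\sum_j\psi(M_j)\bar f_j. \tag{6}$$

Fix $\lambda\in(0,1)$. The set $\{j:M_j>\lambda\}$ is the disjoint union of the sets $J_e$ over the most upstream links with $\theta_e>\lambda$. Each of these links satisfies $G_e>\lambda\rho(e)\ge\lambda(G_e+\bar f(e))$. Hence
$$\sum_{j:\,M_j>\lambda}\bar f_j\le\Big(\frac1\lambda-1\Big)G .$$
Integrating against $\psi'$ yields
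$$\sum_j\psi(M_j)\bar f_j\le G\Big(\int_0^1\frac{\psi'(\lambda)}\lambda\,d\lambda-1\Big).$$
With $s=\lambda^p$, the integral equals
$$\frac1p\int_0^1s^{-1/p}(1-s)^{1/p-1}\,ds=\frac{\pi/p}{\sin(\pi/p)}=c_\alpha .$$
Therefore (6) is at least $G$. ■

### 4.3. One schedule for all hydraulic data

Let $\mathcal D$ be the family of dyadic intervals $[i2^k+1,(i+1)2^k]$ contained in $[1,T]$. A period belongs to at most $m$ of them.

For $I\in\mathcal D$, let $I^+$ be the dyadic interval of length $2|I|$ containing $I$. Let $I^-$ be the interval of that same length adjacent to $I^+$ on the side of $I$. Put $\hat I=(I^+\cup I^-)\cap[1,T]$, so that $|\hat I|\le4|I|$.

The next proposition applies to any family of lots with interval windows. Here $|I|w^I_j$ denotes the volume of the lots of $j$ with windows inside $I$.

**Proposition 3.** (a) For each $\alpha>1$, there is a delivery such that
$$d_t(e)^\alpha\le(4c_\alpha)^\alpha\sum_{I\in\mathcal D,\ I\ni t}w^{\hat I}(e)^\alpha\qquad\forall e,t. \tag{7}$$
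(b) There is a delivery such that
$$d_t(e)^2\le16\pi^2\sum_{I\in\mathcal D,\ I\ni t}w^{\hat I}(e)^2\quad\text{and}\quad d_t(0)\le15\max_Iw^I(0)\qquad\forall e,t.$$
Each is obtained from at most $2T$ maximum flows.

*Proof:* Assign to each lot a *core*, namely a longest dyadic interval contained in its window. Let $|I|\rho^I_j$ be the volume of the lots of $j$ with cores inside $I\in\mathcal D$.

We claim that the window $W$ of such a lot lies in $\hat I$. It meets $I$ and contains no dyadic interval of length $2|I|$. It cannot extend beyond $I^-$, since it would then contain $I^-$. If it extended beyond $I^+$ on the other side, it would contain $I^+\setminus I$. Its core would then have length at least $|I|$ and so equal $I$, giving $W\supseteq I^+$, a contradiction. The claim follows, and hence $\rho^I\le4w^{\hat I}$.

(a) Process $\mathcal D$ by increasing length, delivering each lot inside its core. When $I$ is reached, the existing flow $f_t$, $t\in I$, comes exactly from the lots with cores strictly inside $I$. Let $|I|g$ be the vector of volumes with core $I$. Then $g+\bar f=\rho^I$. By Proposition 2, these lots can be added while increasing each $d_t(e)^\alpha$, $t\in I$, by at most $(c_\alpha\rho^I(e))^\alpha$. Summing the increments gives (7).

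(b) Take $\alpha=2$ and, at each step, use only the periods
$$I'=\{t\in I:f_t(0)\le2\rho^I(0)\}.$$
Markov's inequality gives $|I'|\ge|I|/2$. The vector $\rho$ of Proposition 2, computed on $I'$, is thus at most $2\rho^I$. Each squared flow increases by at most $\pi^2\rho^I(e)^2$, which gives the first bound. In a period of $I'$, the new station flow is at most $\sqrt{4+\pi^2}\,\rho^I(0)\le15w^{\hat I}(0)$. The other periods are unchanged, so the second bound follows by induction. ■

Spreading each lot evenly over its core would bound the flow by the sum of the $m$ terms $\rho^I(e)$. With quadratic losses, this gives a factor of order $m^2$ in head. Inequality (7) replaces the sum by an $\ell_\alpha$ norm.

**Theorem 1.** In the model of Section 3,
$$\max_I\eta(w^I)\ \le\ \eta^*\ \le\ 4\pi^2m\,\max_{I\in\mathcal D}\eta(w^{\hat I}).$$
The upper bound is achieved by a schedule that depends only on the tree, the demands and the tower volumes.

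*Proof:* By Proposition 1, the mean of any schedule over $I$ is at least $w^I$. Since $\eta$ is convex and nondecreasing, the lower bound follows.

For the upper bound, use (7) with $\alpha=2$, so that $4c_\alpha=2\pi$. The function $F(s)=\Phi_e(\sqrt s)$ is nondecreasing, concave and zero at zero. It is therefore subadditive, and $F(\kappa s)\le\kappa F(s)$ for $\kappa\ge1$. Hence
$$\Phi_e(d_t(e))\le4\pi^2\sum_{I\in\mathcal D,\ I\ni t}\Phi_e\big(w^{\hat I}(e)\big).$$
Sum over the links leading to $j$ and divide by $b_j$. Each of the at most $m$ intervals contributes at most $4\pi^2\eta(w^{\hat I})$. ■

## 5. Limits of steady-state design

### 5.1. Can other loading cases do better?

In this subsection every link, including the station, has a law $r_eq^2$. The resistances are design variables, priced $c_er_e^{-\beta}$ with $\beta>0$. We allow zero resistances, at no cost on links with $c_e=0$. Small positive values give the same bounds up to an arbitrarily small error.

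A *static model* is a finite set $\mathcal W\subset\mathbb R_+^J$ of loading cases. It may depend on all the data except the resistances and their prices. It *accepts* a design if
$$\eta^{\mathcal W}:=\max_{w\in\mathcal W}\eta(w)\le1 ,$$
and it is *safe* if every accepted design is operable. By scaling the resistances, safety is equivalent to $\eta^*\le\eta^{\mathcal W}$ for all designs.

A static model tests each path from the station separately. The next theorem exploits the fact that schedules that suit different paths can be incompatible.

**Theorem 2.** (a) The loadings $2\pi\sqrt m\,w^{\hat I}$, $I\in\mathcal D$, form a safe static model with $\eta^{\mathcal W}\le4\pi^2m\,\eta^*$. The cheapest design it accepts costs at most $(4\pi^2m)^\beta$ times the cheapest operable design.

(b) For $T=2^{m-1}$, there is a network with $2T-1$ towers on which every safe static model has both of the following defects. For some resistances, $\eta^{\mathcal W}\ge(m/6)\eta^*>0$. For some prices, every accepted design costs at least $(m/6)^\beta$ times the cheapest operable design.

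*Proof:* (a) Safety and the first bound restate Theorem 1. Dividing the resistances of an operable design by $4\pi^2m$ therefore gives an accepted design, which proves the cost bound.

(b) Take the binary tree with one link $e_I$ for each $I\in\mathcal D$, ordered by inclusion. If $|I|=2^{-k}T$, say that $I$ has depth $k$ and put $r^0_{e_I}=16^k$. At the end of $e_I$, attach a tower with $b_j=1$ and one lot, of window $I$ and volume $4^{-k}|I|$. Write $d_{It}$ for its inflow.

*The design $r^0$ has $\eta^*\ge m$.* In period $t$, the loss to the tower indexed by $\{t\}$ is at least $\sum_{I\ni t}r^0_{e_I}d_{It}^2$. By Cauchy–Schwarz, $r^0_{e_I}\sum_{t\in I}d_{It}^2\ge|I|$. These losses thus sum over $t$ to at least $\sum_{I\in\mathcal D}|I|=mT$.

*Each path alone has $\eta^*\le6$.* Fix a chain $I_0\supset\dots\supset I_{m-1}$, where $I_k$ has depth $k$. Keep the resistances $r^0$ on its links and set the others to zero. For $k<m-1$, deliver the lot of $I_k$ at rate $2\cdot4^{-k}$ on $I_k\setminus I_{k+1}$. Deliver every other lot evenly over its window.

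Given $t$, let $k$ be the largest index with $t\in I_k$. The lots of $I_0,\dots,I_{k-1}$ are idle, so the total flow is at most
$$2\cdot4^{-k}+\sum_{l>k}4^{-l}\le\tfrac73\,4^{-k}.$$
The links $e_{I_i}$ with $i>k$ carry nothing. Every path therefore loses at most $\frac{49}9\sum_{i\le k}16^{i-k}<6$.

*Conclusion.* A safe model has $\eta^{\mathcal W}\ge m$ at $r^0$. There are thus $w\in\mathcal W$ and a chain such that
$$S:=\sum_ks_k\ge m,\qquad\text{where } s_k=16^kw(e_{I_k})^2 .$$
The design restricted to this chain has $\eta^{\mathcal W}\ge m$ and $0<\eta^*\le6$.

Now give link $e_{I_k}$ the price coefficient $s_k16^{k\beta}$, and make the other links free. The restricted design divided by 6 is operable and costs $6^\beta S$. An accepted design, with resistances $16^k\gamma_k$ on the chain, satisfies $\sum_ks_k\gamma_k\le1$. By Jensen's inequality, it costs
$$\sum_ks_k\gamma_k^{-\beta}\ge S^{1+\beta}\ge m^\beta S. \qquad ■$$

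### 5.2. Can every pipe be sized for its own least peak?

When pipes are sized by a velocity limit, only their peak flows matter. Put $p_e=\max_Iw^I(e)$. By Proposition 1, every schedule has a peak of at least $p_e$ in link $e$. For any one link, this value is attained by serving its lots in order of deadline [14]. Different links generally call for different schedules, but the conflict grows very slowly with $T$.

**Theorem 3.** (a) There is a schedule with $d_t(e)\le18(1+\ln m)\,p_e$ for all $e$ and $t$.

(b) For $m=2^k$ and $T=2^{m-1}$, there is a network in which every schedule has $d_t(e)\ge(1+k/4)\,p_e>0$ for some $e$ and $t$.

*Proof:* (a) Take $\alpha=2+\ln m$ in (7). Then $4c_\alpha m^{1/\alpha}\le2\pi\exp(1)(1+\ln m)\le18(1+\ln m)$.

(b) We first recall the construction of [16, 17], keeping track of its scales. A *quilt* is a finite family of dyadic rectangles $R\subseteq[0,1)^2$ such that
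$$\sum_R|R|=1,\qquad\sum_{R\subseteq S}|R|\le|S|\quad\text{for every dyadic rectangle }S. \tag{8}$$
Suppose that a quilt has all sides at least $2^{-n}$, and that its union $\Omega$ has area $\sigma$. Divide the square into $2^n$ vertical strips of equal width. In the left half of each strip, place a copy of the quilt compressed horizontally. Do the same with horizontal strips, exchanging the coordinates. The new rectangles have total area one and sides at least $2^{-(2n+1)}$.

We check (8). If both sides of $S$ are at least $2^{-n}$, each of the two families contributes at most $|S|/2$, by (8) applied strip by strip. If $S$ has width below $2^{-n}$, it contains no rectangle of the horizontal family and meets at most one vertical copy. Then (8) for that copy applies. The case of small height is symmetric.

Let $\phi(y)$ and $\chi(x)$ be the lengths of the horizontal and vertical sections of $\Omega$. They are constant on dyadic intervals of length $2^{-n}$. Consider a grid square of side $2^{-n}$. The vertical family covers a fraction $\phi(y)/2$ of it, in bands of full height. The horizontal family covers a fraction $\chi(x)/2$, in bands of full width. The two unions therefore intersect in area $\sigma^2/4$. Each has area $\sigma/2$, so the new union has area $\sigma'=\sigma-\sigma^2/4$, and $1/\sigma'\ge1/\sigma+1/4$.

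Starting from the unit square, $k$ steps give a quilt with $n=2^k-1$ and $1/\sigma\ge1+k/4$.

Now let $T=2^n$, and identify the periods with the dyadic intervals of length $1/T$ on the vertical axis. Take the binary tree with one link for each dyadic interval $H$ of length at least $1/T$ on the horizontal axis. For each rectangle $R=H\times W$ of the quilt, attach a tower at the end of link $H$. It has one lot, of window $W$ and volume $T|R|$.

Any interval of periods is partitioned by its maximal dyadic subintervals, and each window inside it lies in one of them. Hence (8) gives $p_H\le|H|$.

Suppose that a schedule satisfies $d_t(H)\le\kappa p_H$ for all $t$ and all links with $p_H>0$. The lots whose windows contain $t$ are supplied through the maximal intervals $H$ among their rectangles. These intervals are disjoint, and their union is the section of $\Omega$ at $t$. The total volume $T$ of the lots is therefore at most $\kappa T\sigma$. Thus $\kappa\ge1+k/4$. ■

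## 6. Application to joint design and scheduling

### 6.1. The joint problem

We now choose the equipment together with the schedule:

- Pipe $e$ has a size $k\in\{0,1,2,\dots\}$, with law $r_e2^{-k}q^2$ and cost $c_e2^{\beta k}$. Here $c_e>0$, and $\beta>0$ is fixed.
- Tower $j$ has a volume from a finite catalogue. All its volumes are at least $V_j^0$, and their costs are nonnegative and nondecreasing.
- The station has $N\ge1$ pumps at unit cost $c_0>0$.

The objective is the investment cost plus (3), subject to (1) and (2), with integer $x_t\le N$. Let OPT be its minimum. If several pump types are offered for the station, they can be tried in turn.

Prices are positive. A *band* is a nonempty set of the form $\{t:2^i\le C_t/\min_\tau C_\tau<2^{i+1}\}$, and $\Lambda$ is the number of bands.

**Theorem 4.** For this problem, a polynomial-time algorithm returns a design and a schedule that satisfy (1) and (2), at total cost $O(\Lambda m^\beta)\cdot\mathrm{OPT}$. The costs other than those of the pipes sum to $O(\Lambda)\cdot\mathrm{OPT}$.

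### 6.2. Convex relaxation

Put $\bar q=(\min_jb_j/B)^{1/2}$. By (2), no running pump delivers more than $\bar q$.

The schedule $d_{jt}=D_{jt}$ is feasible with sufficiently large equipment, at a cost of polynomial bit length. This cost bounds the optimal $N$ and the optimal pipe sizes. It thus suffices to consider polynomially many sizes $k$, and polynomially many powers of two for $N$.

Refine the lots so that each lot $u$, of volume $v_u$, has a single window $W_u(V)$ for every catalogue volume $V$ of its tower. There are polynomially many lots. The windows of a lot end in the same period and grow with $V$.

The relaxation has the following nonnegative variables:

- $z_{ut}$ is the fraction of lot $u$ delivered in period $t$, up to its deadline.
- $y_t\le1$ indicates that the station runs, and $x_t$ is now continuous.
- $\xi_{jV}\le1$ and $\xi_{ek}\le1$ indicate that the chosen size exceeds $V$ or $k$. They vanish at the largest size.
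- $z^{ek}_{ut}\le z_{ut}$, for lots downstream of pipe $e$, is the part of the delivery that a pipe of size $k$ must carry.
- $\ell_{et}$ is the head loss of pipe $e$, multiplied by $y_t$.

Write $Q_t=\sum_uv_uz_{ut}$ and $q^{ek}_t=\sum_uv_uz^{ek}_{ut}$. For a fixed $N$, the constraints are
$$\sum_tz_{ut}=1,\qquad z_{ut}\le y_t\le x_t, \tag{9}$$
$$Q_t\le\bar q\,x_t,\qquad Q_t\le\bar qNy_t, \tag{10}$$
$$\sum_{t\notin W_u(V)}z_{ut}\le\xi_{jV}\quad(u\text{ a lot of }j),\qquad\sum_t\big(z_{ut}-z^{ek}_{ut}\big)\le\xi_{ek}, \tag{11}$$
$$r_e2^{-k}\big(q^{ek}_t\big)^2\le\ell_{et}\,y_t,\qquad\sum_{e\in L_j}\ell_{et}\le b_jy_t. \tag{12}$$
The objective is $c_0N+\sum_tC_t(P^0x_t+PQ_t)$, plus the cost of each pipe and tower. The latter is the cost of the smallest size plus the successive cost increments, weighted by the variables $\xi$. This is a second-order cone program.

**Proposition 4.** For one of the powers of two considered for $N$, the relaxation has value at most $2\,\mathrm{OPT}$.

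*Proof:* Take an optimal solution, and round its number of pumps up to a power of two. Reduce its schedule to a delivery by Proposition 1. This preserves (2) and does not increase (3). Give $y$ and $\xi$ their indicator values, and let $\ell$ be the actual losses. If pipe $e$ has size $k_e$, put $z^{ek}=z$ for $k\ge k_e$ and $z^{ek}=0$ otherwise. Constraints (9)–(12) hold. Only the cost of the pumps has increased, by a factor of at most two. ■

### 6.3. Recovering a design and a schedule

The relaxation allows each pipe to ignore a different part of the delivery, so its schedule need not be usable. We extract only window loadings from it, and obtain a new schedule from Proposition 3.

*Proof of Theorem 4:* Solve the relaxation for each $N$ and keep the best solution. Put $\delta=1/(6\Lambda)$.

*Step 1: sizes.* For each tower and pipe, choose the smallest size $V_j$ or $k_e$ whose variable $\xi$ is at most $\delta$. Every cost increment that is paid has weight above $\delta$ in the relaxation. The chosen sizes thus cost at most $6\Lambda$ times their relaxed cost. Write $W_u=W_u(V_j)$ and $\tilde r_e=r_e2^{-k_e}$.

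*Step 2: bands.* For a band $h$, let $z_u^h=\sum_{t\in W_u\cap h}z_{ut}$. Keep the pairs $(u,h)$ with $z_u^h\ge2\delta$. By (9) and (11), the kept values of each lot sum to at least $1-\delta-2\delta\Lambda\ge1/2$.

Split each lot among its kept bands in proportion to these values. Part $(u,h)$ has volume $v_{uh}\le2v_uz_u^h$. For any pipe $e$ upstream of $u$, (11) gives
$$\sum_{t\in W_u\cap h}z^{ek_e}_{ut}\ge z_u^h-\delta\ge z_u^h/2 .$$
Consequently,
$$v_{uh}\le4v_u\sum_{t\in W_u\cap h}z^{ek_e}_{ut}. \tag{13}$$

*Step 3: open periods.* Let $\tilde y_t=\min\{1,y_t/(2\delta)\}$, so that $y_t\le\tilde y_t\le3\Lambda y_t$. In each band, accumulate $\tilde y_t$ in time order. *Open* a period whenever the integer part of the running sum increases. Band $h$ has at most $3\Lambda\sum_{t\in h}y_t$ open periods.

Call a set of consecutive periods of a band a *run*. A run with $n$ open periods has $\sum\tilde y_t<n+1$. For a kept pair, (9) gives $\sum_{t\in W_u\cap h}y_t\ge2\delta$, hence $\sum_{t\in W_u\cap h}\tilde y_t\ge1$. The run $W_u\cap h$ therefore contains an open period.

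*Step 4: loadings.* Treat each band separately, with its open periods as the time axis. The window of part $(u,h)$ consists of the open periods of $W_u\cap h$, which form an interval of this axis.

Let $I$ be an interval of $n\ge1$ open periods. Let $I^*$ be the maximal run whose open periods are exactly $I$, and put $Y=\sum_{t\in I^*}y_t$. Then $Y<n+1\le2n$. Every part with window inside $I$ satisfies $W_u\cap h\subseteq I^*$.

By (13), $w^I(e)\le\frac4n\sum_{t\in I^*}q^{ek_e}_t$. Cauchy–Schwarz and (12) then give, for every tower $j$,
$$\sum_{e\in L_j}\tilde r_e\,w^I(e)^2\le\frac{16}{n^2}\,Y\sum_{t\in I^*}\sum_{e\in L_j}\ell_{et}\le\frac{16\,Y^2}{n^2}\,b_j\le64\,b_j .$$
Similarly, (10) gives $w^I(0)\le\frac2n\sum_{t\in I^*}Q_t\le4\bar qN$.

*Step 5: schedule.* Apply Proposition 3(b) in each band. Each axis has at most $T$ periods, and different bands use different periods. Every lot is delivered in $W_u$, so (1) holds. Moreover, for all $j$ and $t$,
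$$\sum_{e\in L_j}\tilde r_e\,d_t(e)^2\le1024\pi^2m\,b_j,\qquad d_t(0)\le60\,\bar qN .$$
Increase every pipe size by the least integer $\kappa$ with $2^\kappa\ge2048\pi^2m$. The pipe losses are now at most $b_j/2$, and the pipe costs are multiplied by $O(m^\beta)$.

Install $120N$ pumps, and run $x_t'=\lceil2d_t(0)/\bar q\rceil$ of them in period $t$. The first term of (2) is at most $B\bar q^2/4\le b_j/4$. Hence (2) holds.

*Step 6: operating cost.* The volume pumped in band $h$ is at most $2\sum_{t\in h}Q_t$, and prices within a band differ by a factor of at most two. Therefore
$$\sum_tC_t\,d_t(0)\le4\sum_tC_tQ_t .$$
Pumps run only in open periods. By Step 3, (9) and (10),
$$\sum_tC_tx_t'\le\frac2{\bar q}\sum_tC_t\,d_t(0)+\sum_{t\text{ open}}C_t\le(8+6\Lambda)\sum_tC_tx_t .$$
Together with Step 1 and Proposition 4, this proves both cost bounds.

The algorithm solves polynomially many cone programs and maximum flow problems. Computing the conic solutions and the irrational capacities to polynomially many bits only perturbs the constants and thresholds above. Constraints (1) remain exact because every lot is delivered in full, and (2) has slack $b_j/4$. ■

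## 7. Conclusion and future works

For the branched networks considered here, replacing the schedule by steady-state loading cases costs a factor $\Theta(\log T)$ in head in the worst case. Fewer than $2T$ window loadings achieve this order. The corresponding factor for pipe-by-pipe peak flows is $\Theta(\log\log T)$. The same construction gives a polynomial-time guarantee for the joint design and scheduling problem raised in [1], under the assumptions of Section 6.1.

These results describe growth rates. The constants are too large to serve as engineering safety factors, the lower bounds use strongly intermittent demands, and we report no numerical experiments. On a given network, the convex program of Section 6.2 provides lower bounds against which any proposed design can be measured.

Theorem 2 limits static models, not all algorithms, so a constant-factor approximation for the joint problem remains possible. It is also open whether the factor $\Lambda$ can be removed, and whether the guarantee extends to minimum pump flows and to stations that mix pump types.
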